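# Side Payments Alone Make Sequential Mixed Commitment PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerberg and Oesterheld introduced games in which players commit, one after another, to mixed strategies and to nonnegative outcome-conditional payments to later players. They showed that the first player's problem is NP-hard with three players. We show that the payments alone can generate arbitrarily many quantifier alternations. Suppose that only the last two of $n$ players have a choice of action, so that without payments the game is solved by linear programming. With payments, and with payoffs written in binary, deciding whether the first player's value exceeds a threshold is $\Sigma^p_{n-2}$-hard for each fixed $n\ge3$. It is PSPACE-hard when $n$ is part of the input. We also give a recursion for the value, which shows that the value does not depend on tiebreaking. Finally, for unrestricted normal-form games and each fixed $n\ge3$, we show that the problem with payments is complete for level $n-2$ of the real polynomial hierarchy.

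**Keywords:** Stackelberg Games; Side Payments; Common Agency; PSPACE-Hardness; Theory of the Reals

## 1 Introduction

A basic fact about commitment is that it is computationally easy with two players: an optimal mixed strategy to commit to can be found by linear programming [4]. This remains true if the leader can also promise payments [10, 16]. Sauerberg and Oesterheld [16] extended the model to a chain of players, each of whom announces a strategy together with payments to the players further down the chain. They proved that mixed commitment is then NP-hard with three players. Their reduction adapts the one without payments [4], rescaling utilities so that payments are too small to matter. It therefore leaves open what the payments themselves contribute to the difficulty.

To isolate that contribution, consider a firm and an inspector who play a two-player Stackelberg game. Before they do, several interested outsiders speak in turn. An outsider has no action. She can only promise money, conditional on the outcome, to the firm, the inspector, or the outsiders who have yet to speak.

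One might expect such a game to be simple. If the outsiders face a single decision maker, then the outcome maximizes total welfare, however many outsiders there are (Proposition 3.1). Payments can also undermine the order of moves. Suppose Player 1 promises Player 5 ten units if the inspector approves, and promises the firm ten units if he does not. To secure approval, Player 5 may now have to pass the ten units on to the firm, and she can attach her own conditions to them. In effect, Player 1 has postponed her move by handing it to Player 5.

Nevertheless, we show that with two decision makers the outsiders can be made to play out an arbitrary quantified Boolean formula.

### 1.1 Contributions

All results concern sequential commitment to mixtures and unbounded nonnegative payments, in explicitly given normal-form games with rational payoffs written in binary. Table 1 summarizes the complexity results.

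- In Section 3, we express the leader's value as a supremum of difference quotients of the next player's value. It follows that every subgame perfect equilibrium gives the leader the same payoff (Theorem 3.2).
- In Section 4, we prove our main result. Even if only the last two players have more than one action, the problem is $\Sigma^p_{n-2}$-hard for fixed $n\ge3$ and PSPACE-hard for unbounded $n$ (Theorem 4.1).
- In Section 5, we show that for unrestricted games and each fixed $n\geq3$, the problem is $\Sigma_{n-2}\mathbb R$-complete (Theorem 5.1). In particular, the three-player problem of [16] is $\exists\mathbb R$-complete.

**Table 1: Complexity of comparing the leader's value with a threshold.**

| Players who may have several actions | Fixed $n\ge3$ | Unbounded $n$ |
|---|---|---|
| First and last | In P (Proposition 3.1) | In P (Proposition 3.1) |
| Last two | $\Sigma^p_{n-2}$-hard (Theorem 4.1) | PSPACE-hard (Theorem 4.1) |
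| All | $\Sigma_{n-2}\mathbb R$-complete (Theorem 5.1) | PSPACE-hard (Theorem 4.1) |

The theorems are followed by sketches, and the appendices contain complete proofs.

### 1.2 Related Work

The closest work is that of Sauerberg and Oesterheld [16], whose model we use. To our knowledge, their NP-hardness result was the strongest lower bound for its sequential mixed version. They also study pure commitments, which we do not consider. Gupta and Schewe [10] compare favorable and adverse tiebreaking with payments and one follower, and von Stengel and Zamir [18] do so without payments.

Our outsiders are principals in the sense of common agency [2] and of games played through agents [15]. Prat and Rustichini [14] study principals who approach one agent in sequence, and the efficiency statement in Proposition 3.1 is a simple relative of theirs. That promises can influence play without being paid is central to $k$-implementation [13]. Other models of pre-play payments appear in [8, 9, 11].

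Jeroslow [12] showed that multilevel linear programming climbs the polynomial hierarchy. See Sugishita and Carvalho [19] for completeness results, and Bolte et al. [3] for polynomial bilevel problems. In those problems each level controls its own variables. In Theorem 4.1 the principals all use the same instrument, and each can rewrite the objectives of her successors.

We borrow several tools. The sawtooth expansion of a parabola is used by Yarotsky [20], and in linear relaxations by Beach et al. [1]. Hiding a computation in a parametric linear program is in the spirit of Disser and Skutella [5]. A one-parameter contract can induce exponentially many responses [6], a phenomenon that Ezra et al. [7] use in a reduction from Subset Sum. Section 5 reduces from a problem of Schaefer and Štefankovič [17].

## 2 Preliminaries

### 2.1 Normal-Form Games

A game $G$ has finite action sets $A_1,\dots,A_n$ and utilities $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. Functions on outcomes are extended to mixed profiles by taking expectations. For $\varphi:A\to\mathbb R$, we write $G+\varphi$ for the game in which $\varphi$ is added to the *first* player's utility.

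### 2.2 Commitment Games with Payments

A *commitment* of Player 1, the leader, consists of a mixture $\sigma_1$ and payments $q_i:A_{-1}\to\mathbb R_{\ge0}$ for $i\ge2$. Payments that depend on her own action can be replaced by their averages under $\sigma_1$, so this is the model of [16]. We write $q(\tau)=\sum_iq_i(\tau)$. The commitment induces the game $G[\sigma_1,q]$ among Players $2,\dots,n$, with utilities $u_i(\sigma_1,\cdot)+q_i$. Player 2 is the leader of that game, and so on.

Since payments are unbounded, we define the value without assuming that suprema are attained.

**Definition.** In a one-player game, $\mathrm{Val}(G)$ is the maximum utility, and the set $\mathrm{Sol}(G)$ of *solutions* consists of the optimal pure actions. For $n\ge2$:

- A *plan* is a triple $(\sigma_1,q,\tau)$ with $\tau\in\mathrm{Sol}(G[\sigma_1,q])$. Its payoff is $u_1(\sigma_1,\tau)-q(\tau)$.
- $\mathrm{Val}(G)$ is the supremum of the payoffs of plans.
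- An *optimal sequence* is a sequence of plans whose payoffs tend to $\mathrm{Val}(G)$ and whose profiles $(\sigma_1,\tau)$ converge. $\mathrm{Sol}(G)$ is the set of limits of these profiles.

Values are finite, and solutions exist by compactness. Adding constants to utilities does not change the solutions. Theorem 3.2 shows that $\mathrm{Val}(G)$ is the leader's equilibrium payoff whenever a subgame perfect equilibrium exists, under the tiebreaking rule of [16] or any other.

**Problem (Commitment Value).** Given $G$ and a rational $K$, decide whether $\mathrm{Val}(G)>K$.

The class $\Sigma_k\mathbb R$ consists of the problems that reduce in polynomial time to deciding first-order sentences over the reals with $k$ quantifier blocks, the first existential [17]. Thus $\Sigma_1\mathbb R=\exists\mathbb R$.

## 3 The Leader's Value

We begin with a tractable case, which includes the two-player games of [10, 16]. Let $W_j=\sum_{i\ge j}u_i$.

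**Proposition 3.1.** *Suppose $n\ge2$ and Players $2,\dots,n-1$ each have one action. Then*
$$\mathrm{Val}(G)=\max_{\sigma_1,\;c\in A_n}\Big[W_1(\sigma_1,c)-\max_{c'\in A_n}W_2(\sigma_1,c')\Big],$$
*and the solutions are the maximizers. The value can be computed in polynomial time.*

*Proof.* By induction on $n$, the solutions of $G[\sigma_1,q]$ are the actions $c$ maximizing $W_2(\sigma_1,c)+q(c)$. Inducing $c$ therefore costs at least $\max_{c'}W_2(\sigma_1,c')-W_2(\sigma_1,c)$, and paying this amount to Player $n$ at $c$ suffices. For each $c$, the maximization over $\sigma_1$ is a linear program. ∎

In general, the leader's value is determined by the next player's value function.

**Theorem 3.2.** *Let $n\ge2$. For a commitment $(\sigma_1,q)$, write $G'=G[\sigma_1,q]$ and $h=u_1(\sigma_1,\cdot)-q(\cdot)$. Then*
$$\mathrm{Val}(G)=\sup_{\sigma_1,\,q,\,\varepsilon>0}\frac{\mathrm{Val}(G')-\mathrm{Val}(G'-\varepsilon h)}{\varepsilon}=\sup_{\sigma_1,\,q}\ \inf_{\tau\in\mathrm{Sol}(G')}h(\tau).$$
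*Every subgame perfect equilibrium, in which each player selects a commitment after each history, gives the leader exactly $\mathrm{Val}(G)$.*

*Proof Sketch.* The quotient is a lower bound on $h$ at every solution of $G'$. Conversely, the leader can give Player 2 a small share of her own net payoff. This makes him resolve ties in her favor, and brings the quotient arbitrarily close to her best payoff. See Appendix A. ∎

## 4 Two Players with Actions

**Theorem 4.1.** *Restrict Commitment Value to games in which Players $1,\dots,n-2$ each have one action. With payoffs written in binary, the problem is $\Sigma^p_{n-2}$-hard for every fixed $n\ge3$, and PSPACE-hard when $n$ is part of the input.*

*Proof Sketch.* Call the first $k=n-2$ players *principals*, and the last two the *agent* and the *monitor*. The monitor keeps the agent's mixture close to a tiny polytope around the uniform mixture. There, the agent responds essentially to one number, the total slope of the payments promised to him. His optimal mixture reads off the digits of this number and evaluates a circuit on them.

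The principals' stakes decrease rapidly. Principal $t$ can cheaply set the $t$-th block of digits, whatever slope she inherits, but cannot afford to alter earlier blocks. If principals paid only the agent, they would thus play out a quantified formula.

The obstacle is the maneuver from the introduction, in which a principal passes a budget to a later ally. We place a *flag* digit after each block. A principal with a budget large enough to alter an earlier block would rather use it to raise the flag just before her own block. All earlier principals dislike this. Hence nobody passes on such a budget, and the quantifier order is respected. See Appendix B. ∎

## 5 Arbitrary Normal-Form Games

**Theorem 5.1.** *For every fixed $n\ge3$, Commitment Value with $n$ players is $\Sigma_{n-2}\mathbb R$-complete.*

*Proof Sketch.* By Theorem 3.2, each additional player costs one quantifier block. By linear programming duality, the last two players cost none.

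For hardness, the first $n-2$ players choose the variables of a polynomial max-min problem. The next player reports the values of all monomials, and the last checks the reports. The difficulty is that promises on unplayed outcomes could serve as free threats. We use only equality constraints, all of whose solutions have full support. We then show that some later player can collect a definite fraction of any promise. With rapidly increasing stakes, no promise is worth its cost. See Appendix C. ∎

## 6 Conclusion

Players who can only promise money turn a linear programming problem into a PSPACE-hard one. For a fixed number of players and unrestricted games, we have also determined the complexity exactly.

Several questions remain. Theorem 4.1 uses payoffs of exponentially different sizes, and we do not know whether it holds for unary payoffs. We do not know whether the problem with unboundedly many players lies in PSPACE. Finally, our arguments neither need nor establish that optimal commitments always exist.

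## A Deferred Proofs from Section 3

*Proof of Theorem 3.2.* The set of plans of a game does not depend on its first player's utility. Hence, for every $\varphi$ and every $\tau\in\mathrm{Sol}(G')$,
$$\mathrm{Val}(G'+\varphi)\ge\mathrm{Val}(G')+\varphi(\tau).\tag{1}$$
This also holds if $G'$ has one player. Taking $\varphi=-\varepsilon h$ shows that the quotient is at most $\inf_{\tau\in\mathrm{Sol}(G')}h(\tau)$, which is at most $\mathrm{Val}(G)$.

Conversely, fix a plan $(\sigma_1,q,\tau)$. Let $R=\max|h|$ and $\kappa\in(0,1)$, and add $\kappa(h+R)\ge0$ to the payment to Player 2. The induced game becomes $G''=G'+\kappa(h+R)$, and the leader's net utility becomes $h''=(1-\kappa)h-\kappa R$. For $\varepsilon=\kappa/(1-\kappa)$, the game $G''-\varepsilon h''$ is $G'$ plus the constant $\kappa R+\varepsilon\kappa R$. By (1),
$$\frac{\mathrm{Val}(G'')-\mathrm{Val}(G''-\varepsilon h'')}{\varepsilon}\ge(1-\kappa)h(\tau)-\kappa R.$$
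Letting $\kappa\to0$ proves both equalities.

For the last claim, we show by induction that every equilibrium gives the leader $\mathrm{Val}(G)$, and that its outcome distribution is a convex combination of those of solutions. This is clear for one player. In general, the induction hypothesis says that each commitment yields an average of $h$ over $\mathrm{Sol}(G')$. By the equalities just proved, an optimal commitment yields exactly $\mathrm{Val}(G)$. Each solution in its average yields at most $\mathrm{Val}(G)$, hence exactly that much, and so extends to a solution of $G$. ∎

**Convention.** In the remaining proofs, we often establish a property of a solution $\sigma$ by arguing about all sufficiently late plans in an optimal sequence for it. We denote their profiles by $\sigma$ as well. The last player's action is eventually constant, and strict inequalities that hold at the limit hold eventually. Our conclusions about solutions are closed conditions, so they pass to the limit.

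## B Deferred Proofs from Section 4

We reduce from deciding $\exists X_1\forall X_2\cdots Q_kX_k\;\psi$, where each block has $m\ge1$ Boolean variables and $\psi$ is built from literals using $\wedge$ and $\vee$. This is $\Sigma^p_k$-complete for fixed $k$ and PSPACE-complete in general. The game will have $n=k+2$ players.

### B.1 Encoding the Formula in One Number

Extend $\psi$ to a function $f:[0,1]^{km}\to[0,1]$ by reading $\wedge$ as min and $\vee$ as max. For an existential variable $z$, the positive and negative literals become $\max(0,2z-1)$ and $\max(0,1-2z)$. For a universal variable they become $\min(1,2z)$ and $\min(1,2-2z)$. Then $f$ is 2-Lipschitz in the sup norm.

The value $\max_{X_1}\min_{X_2}\cdots f$ is 1 if the formula is true and 0 otherwise. Indeed, the winning side can round the opponent's variables and follow a Boolean winning strategy. If that side is existential, all true literals then evaluate to 1. If it is universal, all false literals evaluate to 0.

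Let $\gamma$ be the largest power of two that is at most $1/(1000k)$, and let $r=\gamma^2$. Let $\mathrm{tri}(s)$ be the distance from $s$ to the nearest even integer. The *digits* of a real number $y$ are
$$z_l(y)=\mathrm{tri}(y/r^l),\qquad l=1,\dots,k(m+1)+1.$$
The digits $j_t=z_{t(m+1)+1}$, for $0\le t\le k$, are the *flags*. The $m$ digits between $j_{t-1}$ and $j_t$ represent $X_t$. In this way $f$ becomes a function of $y$. Define the *stakes*
$$s_t=\gamma\, r^{(t-1)(m+1)+1}\qquad(1\le t\le k+1),$$
so that $s_1=\gamma^3$ and $s_{t+1}\le\gamma^4s_t$.

The digit $z_l$ has period $2r^l$ and Lipschitz constant $r^{-l}$. Adjusting digits from coarse to fine gives the first of the following facts, and the Lipschitz constants give the second.

- **(D1)** From any $y$, an increment in $[0,4\gamma s_t]$ brings $X_t$ and $j_t$ within $4r$ of any targets in $[0,1]$. An increment in $[0,4s_t/\gamma]$ does so for $j_{t-1}$ as well.
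- **(D2)** Moving $y$ by $d$ changes $j_{t-1}$ by at most $\gamma|d|/s_t$, and each digit of $X_1,\dots,X_{t-1}$ by at most $\gamma^3|d|/s_t$.

Let $V_t(y)$ be the max-min value of $f$ when $X_1,\dots,X_{t-1}$ are fixed at their digits in $y$. It is 2-Lipschitz in those digits. Moreover $V_{k+1}=f$, and $V_1\in\{0,1\}$ is the truth value of the formula.

Let $f_t=f$ for odd $t$ and $f_t=1-f$ for even $t$. Let $\alpha_t=\max(j_t,\dots,j_k)$, with $\alpha_{k+1}=0$. For $0\le t\le k$, let $\theta_t=\frac12-(t+1)\gamma>\frac14$. For $1\le t\le k$, define
$$U_t=\min\Big\{\max\Big\{0,\frac{\theta_{t-1}-\alpha_t}{\gamma}\Big\},\ \max\Big\{\frac{1+f_t}{3},\,2j_{t-1}-1\Big\}\Big\}\in[0,1].$$
We use three properties of this function.

- **(U1)** If $U_t>0$, then $\alpha_t<\theta_{t-1}$.
- **(U2)** If $\alpha_t\le\theta_t$, then $U_t=\max\{(1+f_t)/3,\ 2j_{t-1}-1\}$.
- **(U3)** If $j_{t-1}\le\frac12$, then $U_t\le(1+f_t)/3\le\frac23$.

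### B.2 A Linear Program That Evaluates the Encoding

Compute $U_1,\dots,U_k$ from $v_0=y\in[0,1]$ by a circuit with gates $v_i=\min(a_i,a_i')$, for $i=1,\dots,N$. Each of $a_i,a_i'$ is an affine function of one earlier value, with slope at most 2 in absolute value. All gate values lie in $[0,1]$.

Define $L$ by $2^{-L}=s_{k+1}$. The first $L$ gates are $v_i=\min(2v_{i-1},2-2v_{i-1})=\mathrm{tri}(2^iy)$, and they include all digits. In the rest of the circuit, maxima are obtained from minima and $v\mapsto1-v$. Division by $\gamma$, capped at 1, is obtained by repeating $v\mapsto\min(1,2v)$. So $N$ is polynomial. Let $v_i^*(y)$ be the value of gate $i$, and let $\xi^*(y)=(y,v^*(y))$.

Now treat $\xi=(y,v_1,\dots,v_N)$ as free variables, and consider the inequalities
$$\tfrac18\le y\le\tfrac78,\qquad 0\le v_i\le1,\qquad v_i\le a_i,\qquad v_i\le a_i'.$$
Write them as $g_c(\xi)\le0$. Let $\zeta=\gamma4^{-N}/3$. Call $\xi$ *feasible* if all $g_c(\xi)\le0$, and *nearly feasible* if all $g_c(\xi)\le2\zeta$. Let
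$$\Psi_Y(\xi)=(2Y-1)y+\sum_{i=1}^N4^{-i}v_i.$$

**Lemma B.1.** *Let $Y\in[\frac14,\frac34]$. Suppose $\xi$ is nearly feasible and $\Psi_Y(\xi)\ge\Psi_Y(\xi')-\zeta$ for all feasible $\xi'$. Then $|y-Y|\le s_{k+1}$, and $|v_i-v_i^*(y)|\le\gamma$ for all $i$.*

*Proof.* Let $e_i=\min(a_i,a_i')(\xi)-v_i\ge-2\zeta$, and let $D_i=\max_{l\le i}|v_l-v_l^*(y)|$, with $D_0=0$. Then $v_i-v_i^*(y)\le2D_{i-1}-e_i$ and $D_i\le\sum_{l\le i}2^{i-l}|e_l|$. Since $\sum_{i=l+1}^N4^{-i}2^{i-l}=4^{-l}-2^{-l-N}$, we get
$$\Psi_Y(\xi)-\Psi_Y(\xi^*(y))\le\sum_l4^{-l}(|e_l|-e_l)-\sum_l2^{-l-N}|e_l|\le2\zeta-4^{-N}D_N.\tag{2}$$

For $y\in[0,1]$ and $T=\mathrm{tri}(2y)$, we have $y-y^2=T/4+(T-T^2)/4$. Iterating gives $y-y^2=\sum_{i\ge1}4^{-i}\mathrm{tri}(2^iy)$. Hence $\Psi_Y(\xi^*(y))$ is within $4^{-L}/3$ of $Y^2-(y-Y)^2$.

Taking $\xi'=\xi^*(Y)$ and using (2) gives $(y-Y)^2\le3\zeta+\frac23 4^{-L}\le4^{-L}$. In particular, $\xi^*(y)$ is feasible. Taking $\xi'=\xi^*(y)$ gives $D_N\le3\zeta4^N=\gamma$. ∎

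### B.3 The Game

Let $\beta=\gamma s_{k+1}/(20\cdot5^k)$, $\eta=\beta\zeta/(8N)$, and $\nu=N+2$. The agent, Player $k+1$, has the $\nu$ actions (*rows*) $*,0,1,\dots,N$. We identify his mixture $x$ with the point $\xi$ given by
$$x_*=\frac{1+\beta y}{\nu},\qquad x_i=\frac{1+\eta v_i}{\nu}\quad(1\le i\le N).$$
Every nearly feasible point is a mixture, and all its probabilities lie within a factor $1\pm2\beta$ of $1/\nu$.

The monitor, Player $k+2$, has an action (*column*) $c_0$ and one column $c$ for each inequality. Let $w=\frac\beta2\sum_i4^{-i}v_i$, and let $o_t$ be the coordinate $v_i$ whose gate computes $U_t$. The utilities are as follows. They are affine in $x$, so they define a normal-form game.

| Player | Column $c_0$ | Column $c\ne c_0$ |
|---|---|---|
| Principal $t\le k$ | $s_to_t$ | $s_to_t$ |
| Agent | $w$ | $w-1-M(g_c-\zeta)$ |
| Monitor | $0$ | $M(g_c-\zeta)$ |

To define $M$, let $H$ be 1 plus the largest value of $|w|$ or any $|s_to_t|$ at a pure row. Put $B_t=(100\nu)^tH$ and $M=2B_{k+1}/\zeta$. The game has polynomially many entries, each of polynomial bit length, even when $k$ is part of the input.

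### B.4 The Effect of Arbitrary Promises

A *state at stage $t$* is the vector $p=(p_i)_{i\ge t}$ of total payments promised by Players $1,\dots,t-1$. Its solutions $\sigma=(x,c)$ are those of the remaining game, with utilities $u_i+p_i$. If principal $t$ promises $q$, the next state is $p'=p_{>t}+q$.

A bar denotes the average over rows, and omitting the player index denotes the sum over players. Every payment function $P\ge0$ satisfies $P(x,c)\le\nu\bar P(c)$. For nearly feasible $x$, it satisfies
$$|P(x,c)-\bar P(c)|\le2\beta\bar P(c).\tag{3}$$
Let $\chi(c_0)=0$, and let $\chi(c)=1$ for all other $c$. Define
$$S(p,\sigma)=p(\sigma)-\chi(c),\qquad\mu(p)=\max_c\,[\bar p(c)-\chi(c)]\ge0.$$
The next lemma says that the column played nearly maximizes the remaining players' total surplus. It assumes no bound on promises that go unpaid.

**Lemma B.2.** *Let $t\le k+1$ and $\kappa_t=2\beta\cdot5^{k+1-t}$. If $\sigma=(x,c)$ solves $p$ at stage $t$ and $p(\sigma)\le B_t$, then $x$ is nearly feasible and*
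$$S(p,\sigma)\ge\mu(p)-3s_t-\kappa_t(\mu(p)+1).$$

*Proof.* We use backward induction. At stage $k+1$, Proposition 3.1 says that $\sigma$ maximizes
$$\Phi(x,c)=w(x)-\chi(c)+p(x,c)-\max_{c'}(u_{k+2}+p_{k+2})(x,c').$$
At a feasible point $u_{k+2}\le0$, so choosing the monitor's best response there gives $\Phi\ge-H$. On the other hand, $\Phi(\sigma)\le H+B_{k+1}-M(g_{c'}(x)-\zeta)$ for every $c'\ne c_0$. Hence $g_{c'}(x)\le2\zeta$. The bound on $S$ follows from the optimality of $c$ and (3).

Now let $t\le k$, and consider an optimal sequence for $\sigma$. Put
$$\mu=\mu(p),\qquad\mu_0=\mu(p_{>t})\le\mu,\qquad E=3s_{t+1}+\kappa_{t+1}(\mu_0+1).$$
Promising nothing yields at least $-H$, so $q(\sigma)\le p_t(\sigma)+2H+o(1)$. Thus $p'(\sigma)\le2B_t$, and the induction hypothesis applies. It shows that $x$ is nearly feasible. Since $\mu(p')\ge\mu_0$, it also gives $S(p',\sigma)\ge\mu_0-E$. In particular $\mu_0\le5B_t$, and the principal's payoff is
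$$u_t(\sigma)+S(p,\sigma)-S(p',\sigma)\le u_t(\sigma)+S(p,\sigma)-\mu_0+E.\tag{4}$$

Let $c'$ attain $\mu$. The principal could instead promise the agent, in column $c'$ only, the constant
$$\mu_0+3E-[\bar p_{>t}(c')-\chi(c')].$$
The resulting state $p''$ has $\mu(p'')=\mu_0+3E$. Each of its solutions $\sigma''$ has $p''(\sigma'')\le\nu(\mu_0+3E+1)\le B_{t+1}$. By induction, $\sigma''$ is nearly feasible and
$$S(p'',\sigma'')\ge\mu_0+2E-3\kappa_{t+1}E>\mu_0+E.$$
By (3), no column other than $c'$ has such a large surplus. So $c'$ is played, and the principal gets at least
$$u_t(\sigma'')+\mu-\mu_0-3E-2\beta(\mu+1).$$
Compare this with (4), using $u_t(\sigma)-u_t(\sigma'')\le2s_t$. In the limit, $S(p,\sigma)\ge\mu-2s_t-4E-2\beta(\mu+1)$, which implies the claim. ∎

Call a state at stage $t$ *small* if $\mu(p)\le t\gamma$. Its payments are at most $2\nu$. By Lemma B.2, all its solutions are nearly feasible and satisfy
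$$S(p,\sigma)\ge\mu(p)-4s_t.\tag{5}$$
Define
$$Y(p)=\tfrac12+\frac{p_{k+1}(*,c_0)-p_{k+1}(0,c_0)}{\nu}.$$
A promise $q$ changes $Y$ by at most $\bar q(c_0)$. Likewise, $Y(p)\in[\frac14,\frac34]$ in every small state.

**Lemma B.3.** *Let $\sigma=(x,c_0)$ solve a small state $p$ at stage $t$. Then $|v_i-v_i^*(y)|\le\gamma$ for all $i$. If $t=k+1$, then $|y-Y(p)|\le s_{k+1}$. If $t\le k$, then eventually $\mu(p')\le\mu(p)+4s_t$ along any optimal sequence for $\sigma$, so $p'$ is small.*

*Proof.* Let $t=k+1$. We always have $\Phi(x',c_0)\le w(x')+p_{k+1}(x',c_0)$. Equality holds for feasible $x'$, because $M\zeta\ge2\nu$. On nearly feasible points, the right side is within $2N\eta$ of
$$\bar p_{k+1}(c_0)+\tfrac\beta2\Psi_{Y(p)}(\xi').$$
Since $8N\eta/\beta=\zeta$, Lemma B.1 applies.

Let $t\le k$. Promising nothing leaves a small state, and so yields at least $-2\zeta s_t$. The plans in the optimal sequence are nearly feasible, as in the proof of Lemma B.2. Hence eventually $q(\sigma)\le p_t(\sigma)+2s_t$, and so $p'(\sigma)\le\mu(p)+2\beta+2s_t$. Lemma B.2 at stage $t+1$ now gives $\mu(p')\le\mu(p)+4s_t$. The claim about the gates follows by backward induction. ∎

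Consider a sufficiently late plan in such a sequence, with coordinate $y$ and spending $Q=\bar q(c_0)$. Consider also any other plan that leaves a small state and results in $c_0$, with corresponding quantities $y''$ and $Q''$. Lemma B.3 and (3) give
$$U_t(y)-Q/s_t\ \ge\ U_t(y'')-Q''/s_t-4\gamma.\tag{6}$$

### B.5 The Order of Moves Is Respected

For $t\le i\le k+1$, define the *lead* of $c_0$ among Players $i,\dots,k+2$ by
$$\ell_i(p)=\bar p_{\ge i}(c_0)-\max_{c\ne c_0}[\bar p_{\ge i}(c)-1].$$
Let $\ell(p)=\min_i\ell_i(p)$. Intuitively, a negative lead is a sum that someone must still spend to obtain $c_0$, so it measures a budget that has been passed on. Let $\delta_t=30\gamma(k+1-t)$.

**Lemma B.4.** *Let $\sigma=(x,c)$ solve a small state $p$ at stage $t\le k+1$.*

*(a) If $c=c_0$ and the flags $j_{t-1}(y),\dots,j_k(y)$ are all below $\frac12$, then*
$$\ell(p)\ge-5s_t/\gamma,\qquad|y-Y(p)|\le5s_t/\gamma,\qquad|f(y)-V_t(y)|\le\delta_t.$$

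*(b) If $\ell(p)\ge5s_t$, then $c=c_0$, $|y-Y(p)|\le2s_t$, and $\alpha_t(y)\le\theta_{t-1}$.*

*Proof.* By (3) and (5), $c=c_0$ implies $\ell_t(p)\ge-5s_t$, and $\ell_t(p)\ge5s_t$ implies $c=c_0$. Together with Lemma B.3, this proves the case $t=k+1$.

Let $t\le k$, and assume both parts at stage $t+1$. We take $t$ odd. For even $t$, replace $f$ and each $V_i$ by $1-f$ and $1-V_i$.

**A family of deviations.** Let $q^0$ be any promise such that $p^0=p_{>t}+q^0$ satisfies
$$\mu(p^0)\le\mu(p)+4s_t,\qquad\ell(p^0)\ge-5s_{t+1}/\gamma.\tag{7}$$
Choose $d\in[0,4\gamma s_t]$ such that $j_t(Y(p^0)+d)\le4r$. In column $c_0$, promise the agent an additional $\gamma s_t$ in every row, and a further $\nu d$ in row $*$. This increases spending by at most $5\gamma s_t$.

The new state $p''$ is small, with $\ell(p'')\ge5s_{t+1}$ and $Y(p'')=Y(p^0)+d$. Apply (b) at stage $t+1$, then (D2) to bound $j_t$ by $4r+2\gamma$, and then (a) at stage $t+1$. Every solution of $p''$ has column $c_0$ and satisfies
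$$|y''-Y(p'')|\le2s_{t+1},\qquad\alpha_t(y'')\le\theta_t,\qquad|f(y'')-V_{t+1}(y'')|\le\delta_{t+1}.\tag{8}$$

By (D1), we can choose $d$ so that $X_t$ is also within $4r$ of an optimal max-min move at $Y(p^0)$. Call this the *honest deviation from $q^0$*. By (D2), it has $V_{t+1}(y'')\ge V_t(Y(p^0))-\gamma$. By (U2) and (8), it achieves
$$U_t(y'')\ge\tfrac13\max\{1,\ 1+V_t(Y(p^0))-\gamma-\delta_{t+1}\}.\tag{9}$$

**Part (a).** Along an optimal sequence, part (a) at stage $t+1$ eventually applies to $p'$. Thus $p'$ satisfies (7), and
$$|y-Y(p')|\le5s_{t+1}/\gamma,\qquad|f(y)-V_{t+1}(y)|\le\delta_{t+1}.\tag{10}$$

We claim that $Q<4s_t/\gamma$. Otherwise, (D1) gives $d'\in[0,Q]$ such that $j_{t-1}\ge1-4r$ and $j_t\le4r$ at $Y(p)+d'$. Let $q^0$ agree with $q$ outside $c_0$. In column $c_0$, let it pay only the agent: $Q-d'$ in every row, and a further $\nu d'$ in row $*$. This leaves spending and $\mu$ unchanged. It does not decrease any lead, because the agent is counted in all of them. So (7) holds, and $Y(p^0)=Y(p)+d'$.

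Now use the deviation from $q^0$ with $d=0$. By (8), (D2) and (U2), it achieves $U_t(y'')\ge1-2\gamma$, with additional spending $\gamma s_t$. Then (6) gives $U_t(y)\ge1-7\gamma$, contradicting (U3). This proves the claim.

For $i>t$, we now have $\ell_i(p)\ge\ell_i(p')-Q\ge-5s_t/\gamma$. The lead $\ell_t(p)$ was bounded at the start of the proof. By (10), $|y-Y(p)|\le Q+5s_{t+1}/\gamma\le5s_t/\gamma$.

Since $V_{t+1}\le V_t$, (10) gives $f(y)\le V_t(y)+\delta_{t+1}$. For the lower bound, use the honest deviation from $q$. By (10) and (D2), $V_t(Y(p'))\ge V_t(y)-\gamma$. So (U3), (6) and (9) give
$$\frac{1+f(y)}3\ge\frac{1+V_t(y)-2\gamma-\delta_{t+1}}3-9\gamma.$$
Hence $f(y)\ge V_t(y)-\delta_t$.

**Part (b).** We already know that $c=c_0$. The zero promise satisfies (7). Comparing with the honest deviation from it, (6) and (9) give
$$U_t(y)-Q/s_t\ge\tfrac13-9\gamma>0.$$
Thus $Q\le s_t$, and $\alpha_t(y)<\theta_{t-1}<\frac12$ by (U1). Part (a) at stage $t+1$ therefore applies to $p'$. It gives $|y-Y(p)|\le Q+5s_{t+1}/\gamma\le2s_t$. ∎

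*Proof of Theorem 4.1.* The initial state $p=0$ is small, with $\ell(p)=1$ and $Y(p)=\frac12$. By Lemma B.4(b), every solution $\sigma$ has column $c_0$, $\alpha_1(y)<\frac12$, and $|y-\frac12|\le2s_1$. Since $j_0(\frac12)=0$, (D2) gives $j_0(y)\le2\gamma$. So Lemma B.4(a) applies. Together with Lemma B.3 and (U3), it gives
$$\mathrm{Val}(G)\le u_1(\sigma)\le s_1\Big(\frac{1+V_1+\delta_1}3+\gamma\Big).$$
By (9), the honest deviation from the zero promise gives
$$\mathrm{Val}(G)\ge s_1\Big(\frac{1+V_1-\delta_1}3-7\gamma\Big).$$
We have $\delta_1\le0.03$ and $\gamma\le0.001$. So the value exceeds $0.64\,s_1$ if the formula is true, and is below $0.35\,s_1$ if it is false. Taking $K=s_1/2$ completes the reduction. ∎

## C Deferred Proofs from Section 5

### C.1 Membership

We construct a formula $\Theta_n(G,K)$ expressing $\mathrm{Val}(G)>K$, with the payoffs and $K$ as free variables. By Proposition 3.1, $\Theta_2$ is existential. By the minimax theorem, so is its negation. The negation says that for each of the finitely many $c\in A_2$, there is a mixture $\lambda_c$ on $A_2$ with
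$$(u_1+u_2)(a,c)-u_2(a,\lambda_c)\le K\quad\text{for all }a\in A_1.$$

By Theorem 3.2, we may take $\Theta_n(G,K)$ to be
$$\exists\,\sigma_1,\ q\ge0,\ \varepsilon>0,\ z:\quad\Theta_{n-1}(G',z+\varepsilon K)\ \wedge\ \neg\Theta_{n-1}(G'-\varepsilon h,z).$$
Thus $\Theta_3$ is existential, and each further player adds one block. For fixed $n$, the formula has polynomial size. So the problem lies in $\Sigma_{n-2}\mathbb R$.

### C.2 Hardness

Let $k=n-2$. We use the following result.

**Theorem** (Schaefer and Štefankovič [17, Section 2.3]). *For each fixed $k\ge1$, it is $\Sigma_k\mathbb R$-hard to decide*
$$\exists X_1\in[-1,1]^m\ \forall X_2\in[-1,1]^m\cdots Q_kX_k\in[-1,1]^m:\ f(X_1,\dots,X_k)>0,$$
*where $f$ is an explicitly given integer polynomial whose degree is bounded by a constant $D\ge2$.*

By compactness, the question is whether $\max_{X_1}\min_{X_2}\cdots f>0$.

**Actions.** Give each variable $z$ a partner $z'$. Player $j\le k$ has a coordinate for each variable of $X_j$ and for each partner of one. Player $k+1$ has a coordinate $w_\alpha$ for each monomial $\alpha$ of degree $1,\dots,D$ in these $2km$ variables.

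Let $N$ be the largest number of coordinates of any player. Each of these players has one action per coordinate and one additional action. Coordinate $l$ of the mixture $\sigma_j$ is $6N\sigma_j(l)-3$. Every vector with entries in $[-2,2]$ is thus represented by a mixture whose probabilities are all at least $1/(6N)$.

For each monomial $\alpha$, choose a variable $z$ dividing it and form the equation $w_\alpha=z\,w_{\alpha/z}$, where $w_1=1$. For each pair of partners, form the equation $w_{z^2}+w_{z'^2}=1$. Player $n$ chooses an equation and a sign. Let $g$ be the signed residual that he chooses, and let $\rho$ be the largest absolute residual. Let $F$ be $f$ with each monomial $\alpha$ replaced by $w_\alpha$. Both $g$ and $F$ are affine in each player's mixture, so they can serve as utilities.

**Rounding.** Round a history $\sigma_{<j}$ by moving each pair $(z,z')$ to a fixed nearest point of the unit circle. If the history includes Player $k+1$, replace his coordinates by the exact monomials of the rounded variables. Let $e(\sigma_{<j})$ be the largest change in a coordinate. Let $V(\sigma_{<j})$ be the max-min value of $f$ after the rounded history.

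The *honest move* of Player $j\le k$ is an optimal max-min move after the rounded history, with partners chosen on the circles. The honest move of Player $k+1$ reports the exact monomials of the rounded variables. Honest moves change neither $e$ nor $V$.

We can compute an integer $\Lambda\ge(6N)^n+2n+1$ of polynomial bit length such that:

- $|F|$, $|V|$ and $\rho$ are at most $\Lambda$;
- for each action of Player $n$, the sup-norm Lipschitz constants of $F$ and $g$ in the coordinates sum to at most $\Lambda$;
- $e(\sigma_{<n})\le\Lambda\rho(\sigma)$.

For the last property, induction on the degree gives $|w_\alpha-\alpha|\le D(6N)^D\rho$. This bounds $|z^2+z'^2-1|$, and hence the distance to the circle, by a polynomial multiple of $\rho$. The same then holds for the change in each $w_\alpha$.

**Utilities.** Let $u_n=g$ and $C_n=3\Lambda$. For $j=n-1,\dots,1$, set
$$\varepsilon_j=\frac1{2C_{j+1}^2\Lambda},\qquad\lambda_j=\frac1{8C_{j+1}^2\Lambda},\qquad C_j=64C_{j+1}^4\Lambda^4,$$
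$$u_j=\lambda_j\big((-1)^{j+1}\varepsilon_jF-g\big).$$
For fixed $n$, the construction takes polynomial time. For a vector of promises $p$, write $|p|=\min\{1,\sum_i\max p_i\}$.

**Lemma C.1.** *Fix a history $\sigma_{<j}$ and nonnegative promises $p=(p_i)_{i\ge j}$. Let $\sigma_{\ge j}$ solve the game with utilities $u_i(\sigma_{<j},\cdot)+p_i$. Put $e=e(\sigma_{<j})$, $V=V(\sigma_{<j})$, and $L=p(\sigma)+g(\sigma)$. Then:*

*(a) $|p|+\rho(\sigma)\le C_jL$.*

*(b) $\rho(\sigma)+|F(\sigma)-V|\le C_j(|p|+e)$.*

*(c) If $p=0$ and $e=0$, then honest play followed by any action of Player $n$ is a solution. If also $j<n$, the value is $u^*:=(-1)^{j+1}\lambda_j\varepsilon_jV$.*

*Proof.* For $j=n$, optimality gives $L\ge\rho$ and $L\ge\max p_n-\rho$, which proves (a). Parts (b) and (c) hold because $g=0$ and $F=V$ at rounded profiles.

Let $j<n$, and assume the lemma for $j+1$. Write $C=C_{j+1}$, $\lambda=\lambda_j$ and $\varepsilon=\varepsilon_j$. Let $\mathrm{Val}$ denote Player $j$'s value.

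Consider any plan of Player $j$, with promise $q$, profile $\sigma$, and payoff $\pi$. Let $p'=p_{>j}(\sigma_j,\cdot)+q$, and let $e',V',L'$ be the corresponding quantities at the next stage. Note that $L-L'=p_j(\sigma)-q(\sigma)$. With $E=|p'|+\rho$, the induction hypothesis gives
$$E\le CL',\qquad e\le e'\le\Lambda E,\qquad|F-V'|\le C\Lambda E\le\frac{L'}{2\varepsilon}.\tag{11}$$
Player $j$ cannot move the max-min value in his own favor. Therefore
$$\pi\le u^*-\lambda\varepsilon|V-V'|+\lambda(L'/2-g)+L-L'.\tag{12}$$
Substituting $g=L'-p'(\sigma)$ and using $\lambda\le1$ yields
$$\pi\le u^*-\lambda\varepsilon|V-V'|-\lambda L'/2+p(\sigma).\tag{13}$$
He can also move honestly and promise nothing. By (b) at the next stage,
$$\mathrm{Val}\ge u^*-\lambda C(|p_{>j}|+e).\tag{14}$$

**Part (c).** Since $L'\ge0$, (13) shows that no plan earns more than $u^*$. By induction, honest play without payments, followed by any action of Player $n$, is a plan. It earns $u^*$.

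For the other parts we follow an optimal sequence, omitting additive terms that tend to zero.

**Part (b).** If $|p|=1$, the claim holds because $C_j\ge3\Lambda$. Otherwise $p(\sigma)\le|p|$, and (13) and (14) give
$$\lambda\varepsilon|V-V'|+\lambda L'/2\le2(|p|+e).$$
By (11),
$$\rho+|F-V|\le\frac{L'}\varepsilon+|V-V'|\le\frac4{\lambda\varepsilon}(|p|+e)\le C_j(|p|+e).$$

**Part (a).** We first show that
$$|p_{>j}|\le\Lambda E.\tag{15}$$
If $e'>1$, this follows from (11). If $e'\le1$, then $\sigma_j$ gives every action probability at least $1/(6N)$, and so $|p_{>j}|\le6N|p'|$.

Since $|g|\le\rho\le CL'$, (12) gives $\mathrm{Val}\le u^*+L-\frac34L'$. By (11), (14) and (15), $\mathrm{Val}\ge u^*-\frac14L'$. Hence
$$L'\le2L,\qquad E\le2CL,\qquad\mathrm{Val}\le u^*+L.\tag{16}$$
If $|p_{>j}|=1$, then (15) and (16) already prove (a). Otherwise it remains to bound $\max p_j$.

For this, let Player $j$ make the honest move $\sigma_j^*$ and cancel all earlier distortions. With $\hat\sigma_{<j}$ the rounded history, he promises each $i>j$ the function
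$$u_i(\hat\sigma_{<j},\sigma_j^*,\cdot)-u_i(\sigma_{<j},\sigma_j^*,\cdot)-p_i(\sigma_j^*,\cdot)+\max p_i+\Lambda e.$$
Its values lie between $0$ and $\max p_i+2\Lambda e$. Up to constants, the induced game is one to which (c) applies. So he has a plan with honest continuation and whichever action of Player $n$ he likes.

Honest mixtures give every action probability at least $1/(6N)$. With a suitable action of Player $n$, he therefore collects at least $\max p_j/\Lambda$. His base utility is at least $u^*-\Lambda e$. Thus
$$\mathrm{Val}\ge u^*+\frac{\max p_j}{\Lambda}-|p_{>j}|-2n\Lambda e.$$
By (11), (15) and (16), $\max p_j\le\Lambda(L+\Lambda^3E)\le3C\Lambda^4L$. Finally,
$$|p|+\rho\le3C\Lambda^4L+(\Lambda+1)E\le C_jL.\qquad∎$$

*Proof of Theorem 5.1.* Membership was shown in Section C.1. Lemma C.1(c) with $j=1$ gives
$$\mathrm{Val}(G)=\lambda_1\varepsilon_1\cdot\max_{X_1}\min_{X_2}\cdots f.$$
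So $\mathrm{Val}(G)>0$ exactly when the given sentence is true. ∎
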